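# A Short Proof of the WL-Dimension Theorem for Graph Motif Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph motif parameter is a finite linear combination of homomorphism counts. Lanzinger and Barceló showed that the Weisfeiler-Leman dimension of such a parameter, on graphs with vertex and edge labels, is the largest treewidth of a pattern in the combination. Their proof rests on oddomorphisms, counting logic, an interpolation lemma and, through a theorem of Neuen, on pebble games and treewidth duality. We give a short proof that uses only the definitions. One signed sum over Cai-Fürer-Immerman graphs isolates a coefficient of the parameter, with no separate treatment of labels or disconnected patterns. The structural fact about treewidth that we need follows from the choice of one smallest separator.

## 1 Introduction

**Context.** The $k$-dimensional Weisfeiler-Leman test ($k$WL) is a standard measure of the expressive power of graph neural networks. The *WL-dimension* of a graph parameter is the least $k$ for which the outcome of this test determines the parameter. Subgraph counts, induced subgraph counts and many other statistics are linear combinations of homomorphism counts (Curticapean et al., 2017). The main theorem of Lanzinger & Barceló (2024) gives the WL-dimension of every such combination: it is the maximum treewidth of a pattern with nonzero coefficient.

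The established route to this theorem has three stages.

- *Patterns of small treewidth.* Two graphs are indistinguishable by $k$WL exactly when they have the same homomorphism counts from all graphs of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018).
- *One pattern of large treewidth.* No other homomorphism count is determined by these (Neuen, 2023). The proof uses the graphs of Cai et al. (1992), known as CFI graphs, and the oddomorphisms of Roberson (2022). It also uses the bijective pebble game and the cops-and-robber theorem of Seymour & Thomas (1993).
- *Linear combinations.* If a combination is determined, then so is each of its terms (Seppelt, 2023). This is an interpolation argument based on graph products and the invertibility of a matrix of homomorphism counts.

Lanzinger and Barceló carry each stage over to labeled graphs. Later work on related questions keeps parts of this machinery. Göbel et al. (2024) evaluate conjunctive queries directly on CFI graphs, but import the indistinguishability of those graphs and treat linear combinations in a further step. Dawar et al. (2026) handle linear combinations in a non-uniform setting, taking closure under weak oddomorphisms as a hypothesis.

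We prove the full theorem without invoking any of these results. The simplification comes from two arguments.

- We take a signed sum of the parameter over *all* CFI graphs of one pattern. Two sign-reversing involutions evaluate the sum (Lemma 4). This replaces oddomorphisms, interpolation, the reduction to connected patterns, and the passage from homomorphism counts back to $k$WL. Cancellation between CFI graphs is not new: Lemma 4 is a variant of the counting in Roberson (2022) and of the CFI filters that Curticapean (2024) uses for #P-hardness.
- We prove directly that a robber can escape in a graph of large treewidth (Lemma 6). This fact is due to Seymour & Thomas (1993), and minimum separators and submodularity are standard tools for it (see also Bienstock & Seymour, 1991). The short proofs of Bellenbaum & Diestel (2002) and Mazoit (2013) construct a bramble, using Menger's theorem to reshape tree decompositions. We need no bramble, and it is enough to restrict vertex orders to subsets.

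The rest consists of two inductions that adapt known arguments. Lemma 2 is one direction of Dvořák's theorem. Lemma 3 moves a twist along the robber's path, as in Dawar & Richerby (2007) and Neuen (2023), but works with the colors instead of a game. Two routine facts about the definitions are proved in the appendix.

## 2 Preliminaries

**Labeled graphs.** All graphs are finite, simple and undirected, and each vertex and each edge carries one label from a finite alphabet. Homomorphisms preserve edges and both kinds of labels. We write $\mathsf{homs}(F,G)$ for the number of homomorphisms from $F$ to $G$, and $\|F\|=|V(F)|+|E(F)|$. The *atomic type* $\mathsf{atp}(G,\bar x)$ of a tuple records the labels of its entries, which entries are equal, and which are joined by an edge of which label.

For $X\subseteq V(F)$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$, and let $N[X]=X\cup N(X)$. We regard components as vertex sets, and the components of $X$ are those of $F[X]$. Since $N[X\cup Y]=N[X]\cup N[Y]$ and $N[X\cap Y]\subseteq N[X]\cap N[Y]$, we have the submodular inequality

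$$|N(X\cap Y)|+|N(X\cup Y)|\le |N(X)|+|N(Y)|. \tag{1}$$

**Weisfeiler-Leman test.** Let $k\ge1$. For $\bar x\in V(G)^k$, let $\bar x[y/j]$ be $\bar x$ with its $j$th entry replaced by $y$. The $k$WL colors are $c_0^G(\bar x)=\mathsf{atp}(G,\bar x)$ and

$$c_{i+1}^G(\bar x)=\Big(c_i^G(\bar x),\ \big\{\!\!\big\{\big(\mathsf{atp}(G,\bar xy),\,c_i^G(\bar x[y/1]),\dots,c_i^G(\bar x[y/k])\big) \;\big|\; y\in V(G)\big\}\!\!\big\}\Big). \tag{2}$$

Isomorphisms preserve colors, and each color determines those of earlier rounds. We write $G\equiv_k H$ if, in every round, the $k$-tuples of $G$ and of $H$ have the same multiset of colors. Equivalently, the multisets agree once the test has stabilized on both graphs together. Lanzinger and Barceló use separate update rules for $k=1$ and $k\ge2$. These define the same relation $\equiv_k$ (see the appendix).

**Graph motif parameters.** A *labeled graph motif parameter* is a function

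$$\Gamma(G)=\sum_{K\in\mathsf{Supp}(\Gamma)}\mu_K\,\mathsf{homs}(K,G),$$

where the *support* $\mathsf{Supp}(\Gamma)$ is a finite set of pairwise non-isomorphic labeled graphs and each $\mu_K$ is a nonzero rational. The $k$WL test *can distinguish* a parameter $f$ if $G\equiv_k H$ implies $f(G)=f(H)$. The *WL-dimension* of $f$ is the least such $k\ge1$.

## 3 Characterizing the WL-dimension

A *tree decomposition* of $F$ assigns a *bag* of vertices to each node of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* $\mathsf{tw}(F)$ is the least possible width.

**Theorem 1** (Lanzinger & Barceló, 2024). *Let $\Gamma$ be a labeled graph motif parameter and let $k\ge1$. The $k$WL test can distinguish $\Gamma$ if and only if every graph in $\mathsf{Supp}(\Gamma)$ has treewidth at most $k$.*

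Thus the WL-dimension of $\Gamma$ is the maximum treewidth in its support. Since dimensions start at $1$, this maximum is read as $1$ when no pattern has an edge.

**Example.** Suppose the support consists of a triangle and some forests, all with the same labels. The $1$WL test does not separate two disjoint triangles from a hexagon. The forest terms agree on these two graphs, while the triangle has $12$ homomorphisms to the first and none to the second. Hence $1$WL cannot distinguish $\Gamma$.

The two graphs in the example are the CFI graphs of the triangle. We use the construction in the form of Fürer (2001) and Roberson (2022), with labels inherited as in Lanzinger & Barceló (2024). Let $E(v)$ be the set of edges of $F$ at $v$. For $U\subseteq V(F)$, the graph $F_U$ has the vertices

$$(v,A)\quad\text{with } v\in V(F),\ A\subseteq E(v),\ \text{and } |A| \text{ odd if and only if } v\in U.$$

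Vertices $(v,A)$ and $(w,B)$ are adjacent if $vw\in E(F)$ and $vw\notin A\triangle B$. Labels are copied from $v$ and $vw$, so the projection $\pi(v,A)=v$ is a homomorphism to $F$. We say that $(v,A)$ lies *over* $v$.

The theorem follows from three lemmas. The first two are proved in Sections 4 and 5.

**Lemma 2.** *If $\mathsf{tw}(F)\le k$, then $k$WL can distinguish $\mathsf{homs}(F,\cdot)$.*

**Lemma 3.** *If $\mathsf{tw}(F)>k$, then there is a vertex $r$ such that $F_U\equiv_k F_{U\triangle\{r\}}$ for all $U\subseteq V(F)$.*

For the third, given a graph parameter $f$, define

$$\Lambda_F(f)=\sum_{U\subseteq V(F)}(-1)^{|U|}f(F_U).$$

**Lemma 4.** *If $\|K\|\le\|F\|$, then $\Lambda_F(\mathsf{homs}(K,\cdot))$ equals $2^{|E(F)|}$ times the number of isomorphisms from $K$ to $F$.*

*Proof.* The sum counts the pairs $(U,h)$, where $h\colon K\to F_U$ is a homomorphism, with sign $(-1)^{|U|}$. Fix a homomorphism $\phi\colon K\to F$ and consider the pairs with $\pi\circ h=\phi$.

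If no vertex is mapped to some $v\in V(F)$, then $(U,h)\mapsto(U\triangle\{v\},h)$ is a sign-reversing involution on these pairs. They contribute $0$.

If no edge is mapped to some $e=vw\in E(F)$, replace $U$ by $U\triangle\{v\}$ and each value $(v,A)$ of $h$ by $(v,A\triangle\{e\})$. The result is still a homomorphism, since adjacency over the other edges does not involve $e$. This is again a sign-reversing involution.

Otherwise $\phi$ is surjective on vertices and on edges. As $\|K\|\le\|F\|$, it is an isomorphism, and we use it to identify $K$ with $F$. A pair $(U,h)$ is then a choice of sets $A_v\subseteq E(v)$ in which each edge is chosen at both ends or at neither. This is just a set $A\subseteq E(F)$, with $U$ its set of vertices of odd degree. There are $2^{|E(F)|}$ such pairs, and $|U|$ is even in each. ∎

*Proof of Theorem 1.* If all patterns have treewidth at most $k$, apply Lemma 2 to each term.

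Otherwise, among the patterns of treewidth greater than $k$, choose $F$ with $\|F\|$ maximum. Pairing $U$ with $U\triangle\{r\}$ as in Lemma 3 shows that

$$\Lambda_F(f)=0\quad\text{whenever $k$WL can distinguish } f. \tag{3}$$

Let $K\ne F$ be in the support. If $\mathsf{tw}(K)\le k$, then $\Lambda_F(\mathsf{homs}(K,\cdot))=0$ by Lemma 2 and (3). If $\mathsf{tw}(K)>k$, the same holds by Lemma 4 and the choice of $F$. Only the term of $F$ remains, and Lemma 4 gives

$$\Lambda_F(\Gamma)=\mu_F\,2^{|E(F)|}\,|\mathrm{Aut}(F)|\ne0. \tag{4}$$

By (3), $k$WL cannot distinguish $\Gamma$. ∎

## 4 Counting homomorphisms along a vertex order

Fix $F$ and $k$. A *piece* of a linearly ordered set $X\subseteq V(F)$ is a component of an initial segment of $X$. Call $X$ *eliminable* if it has an order in which every piece $P$ satisfies $|N(P)|\le k$. Neighborhoods are always taken in the whole of $F$. We call such an order an *elimination order*.

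If $v$ is the last vertex of a piece $P$, then each component $Q$ of $P\setminus\{v\}$ is a component of the segment preceding $v$. Hence $Q$ is a piece, and

$$v\in N(Q)\subseteq N(P)\cup\{v\}. \tag{5}$$

The following description of treewidth is standard (see Bodlaender et al., 2012). The appendix contains a proof.

**Proposition 5.** *We have $\mathsf{tw}(F)\le k$ if and only if $V(F)$ is eliminable.*

*Proof of Lemma 2.* Fix an elimination order of $V(F)$. Let $P$ be a piece, let $\iota\colon N(P)\to\{1,\dots,k\}$ be injective, and let $\bar x\in V(G)^k$. Write $n^G_{P,\iota}(\bar x)$ for the number of maps $N[P]\to V(G)$ that send each $a\in N(P)$ to $x_{\iota(a)}$ and preserve the vertex labels in $P$ and the labeled edges meeting $P$. We show by induction on $|P|$ that this number is a function of $c^G_{|P|}(\bar x)$, the same function for all $G$.

Let $v$ be the last vertex of $P$, and let $Q$ range over the components of $P\setminus\{v\}$. By (5), the set $N(Q)\setminus\{v\}$ lies in $N(P)$ and has fewer than $k$ elements, so its image under $\iota$ misses some position $j_Q$. Let $\iota_Q$ agree with $\iota$ on this set and send $v$ to $j_Q$. Summing over the image $y$ of $v$ gives

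$$n^G_{P,\iota}(\bar x)=\sum_{y\in V(G)}\varepsilon(\bar xy)\prod_Q n^G_{Q,\iota_Q}(\bar x[y/j_Q]).$$

Here $\varepsilon(\bar xy)\in\{0,1\}$ checks the label of $v$ and the labeled edges from $v$ to $N(P)$, so it depends only on $\mathsf{atp}(G,\bar xy)$. By induction, the factor for $Q$ depends only on $c^G_{|P|-1}(\bar x[y/j_Q])$. By (2), the sum depends only on $c^G_{|P|}(\bar x)$. This includes the case $|P|=1$, where the product is empty.

If $P$ is a component of $F$, then $N(P)$ is empty and $n^G_{P,\emptyset}(\bar x)=\mathsf{homs}(F[P],G)$ for every $\bar x$. Graphs $G\equiv_k H$ are either both empty or have tuples of equal color in round $|P|$, so $\mathsf{homs}(F[P],G)=\mathsf{homs}(F[P],H)$. Multiplying over the components of $F$ finishes the proof. ∎

## 5 Hiding a twist from the WL test

Call a subset of $V(F)$ *small* if it is contained in an eliminable set, and *large* otherwise. Subsets of small sets are small. By Proposition 5, $V(F)$ is large when $\mathsf{tw}(F)>k$. The next lemma says that a robber facing $k+1$ cops can always stay in a large component.

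**Lemma 6.** *Let $C$ be large, and let $S\supseteq N(C)$ have at most $k+1$ vertices. Then $C$ contains a large component of $F-S$.*

*Proof.* Call $T\subseteq V(F)$ a *trap* if every component of $F-T$ that meets $N[C]$ is small. A component of $F-S$ that meets $N[C]$ lies in $C$, so if the lemma fails, then $S$ is a trap. Let $T$ be a trap of minimum size, so that $|T|\le k+1$. We derive the contradiction that $C$ is small.

Let $D$ be a small component of $F-T$. We first claim that

$$|N(Z)|\ge|N(D)|\quad\text{for every small } Z\supseteq D. \tag{6}$$

Put $T'=(T\setminus N(D))\cup N(Z)$. A component of $F-T'$ either lies in $Z$, and is small, or avoids $N[Z]\supseteq N(D)$. In the second case it avoids $T$, and so lies in a component of $F-T$. Hence $T'$ is a trap. As $N(D)\subseteq T$, we get $|T|\le|T'|\le|T|-|N(D)|+|N(Z)|$, which is (6).

Next, $D$ is itself eliminable. Take an eliminable set $X\supseteq D$ and restrict its elimination order to $D$. Each piece $Q$ of $D$ is a component of $P\cap D$ for some piece $P$ of $X$. The set $P\cup D\subseteq X$ is small, so (1) and (6) give

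$$|N(Q)|\le|N(P\cap D)|\le|N(P)|+|N(D)|-|N(P\cup D)|\le k.$$

Finally, list the small components of $F-T$ one after another, each in an elimination order, and then list $C\cap T$ in any order. Because $T$ is a trap, the list contains $C$, and every neighbor of a listed vertex lies in $T$ or in a small component of $F-T$. Let $P$ be a piece of the list. If $P$ avoids $T$, then it is a piece of one small component. If $P$ meets $T$, then its initial segment contains all the small components, so $N(P)\subseteq T\setminus P$. In both cases $|N(P)|\le k$. The list is therefore an elimination order, and $C$ is small. ∎

*Proof of Lemma 3.* Fix $U$, and write $G=F_U$ and $G_r=F_{U\triangle\{r\}}$ for $r\in V(F)$. We use two properties of the construction.

- **(a)** The graphs $G$ and $G_r$ become identical when the vertices over $r$ are deleted.
- **(b)** If $W$ is a path from $s$ to $r$ in $F$, possibly of length zero, then $(v,A)\mapsto\big(v,A\triangle(E(W)\cap E(v))\big)$ is an isomorphism $G_s\to G_r$. It preserves $\pi$ and fixes all vertices over $V(F)\setminus V(W)$.

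Property (a) is immediate. For (b), each edge is toggled at both ends or at neither, and the parity of $|A|$ changes exactly over $\{s\}\triangle\{r\}$.

Call a vertex *safe* for $S$ if it lies in a large component of $F-S$. It is then safe for every subset of $S$. Write $\pi(\bar x)$ for the set of projections of the entries of $\bar x$. We prove by induction on $i$ that

$$c_i^G(\bar x)=c_i^{G_r}(\bar x)\quad\text{for all } \bar x\in V(G)^k \text{ and all } r \text{ safe for } \pi(\bar x). \tag{7}$$

By (a), both sides are defined, and they agree for $i=0$.

For the step, let $C$ be the component of $F-\pi(\bar x)$ containing $r$, and let $w\in V(F)$. Lemma 6 gives a vertex $s\in C$ that is safe for $\pi(\bar x)\cup\{w\}$. By (b), a path from $s$ to $r$ inside $C$ gives an isomorphism $\sigma\colon G_s\to G_r$ fixing $\bar x$. Since $s\ne w$, it maps the vertices of $G$ over $w$ bijectively to those of $G_r$ over $w$. For each such vertex $y$ of $G$ and each $j$,

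$$\begin{aligned}
\mathsf{atp}(G,\bar xy)&=\mathsf{atp}(G_s,\bar xy)=\mathsf{atp}(G_r,\bar x\,\sigma(y)),\\
c_i^G(\bar x[y/j])&=c_i^{G_s}(\bar x[y/j])=c_i^{G_r}(\bar x[\sigma(y)/j]).
\end{aligned}$$

The left equalities hold by (a) and by the induction hypothesis for $s$, respectively. The right ones hold because $\sigma$ is an isomorphism. Thus, for every $w$, the vertices over $w$ contribute the same entries to the multiset in (2) in $G$ and in $G_r$. The first coordinates in (2) agree by induction, which proves (7).

Now apply Lemma 6 to $V(F)$ with $S=\emptyset$ to obtain a large component $C$ of $F$, and fix $r\in C$. This choice does not depend on $U$. For each $\bar v\in V(F)^k$, Lemma 6 gives an $s\in C$ that is safe for the entries of $\bar v$. In every round, the tuples over $\bar v$ have the same multiset of colors in $G$ as in $G_s$ by (7), and the same in $G_s$ as in $G_r$ by (b). Taking the union over all $\bar v$ gives $G\equiv_k G_r$. ∎

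## 6 Conclusions and Limitations

The proof gives explicit witnesses. By (4), some pair $F_U\equiv_k F_{U\triangle\{r\}}$ has different values of $\Gamma$. If $F$ is connected, then (b) shows that $F_U$ depends up to isomorphism only on the parity of $|U|$, and (4) becomes

$$\Gamma(F_\emptyset)-\Gamma(F_{\{r\}})=\mu_F\,|\mathrm{Aut}(F)|\,2^{|E(F)|-|V(F)|+1}.$$

Taking $\Gamma=\mathsf{homs}(F,\cdot)$ and using Lemma 2 also shows that the labeled graphs of treewidth at most $k$ are homomorphism-distinguishing closed: their homomorphism counts determine no other homomorphism count. The central lemma of the original proof thus becomes a corollary.

Our witnesses can be exponentially large in the maximum degree of $F$. Lemma 6 does not produce a bramble, so it is not a proof of the full duality theorem. We also do not address the further results of Lanzinger and Barceló on computing $\Gamma$ from individual colors and on recognizing its WL-dimension.

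## A Technical Details for Sections 2 and 4

**The update rule.** For $k\ge2$, the rule of Lanzinger and Barceló is (2) without the entry $\mathsf{atp}(G,\bar xy)$. That entry is redundant, because any two entries of $\bar xy$ occur together in one of $\bar x$, $\bar x[y/1]$ and $\bar x[y/2]$.

For $k=1$, their rule records the color of $x$ and the multiset of pairs (edge label, color) over the neighbors of $x$. Rule (2) also records the colors of the remaining vertices. These are obtained from the multiset of all colors by removing the colors of $x$ and its neighbors. So, as long as $G$ and $H$ have equal color multisets, both rules produce the same next partition of $V(G)\sqcup V(H)$. By induction, the multisets first differ in the same round under both rules, or never differ.

*Proof of Proposition 5.* Root a tree decomposition of width at most $k$. Let $t_v$ be the highest node whose bag contains $v$, and order $V(F)$ by non-increasing depth of $t_v$. Let $P$ be a piece with last vertex $v$. As $P$ is connected, the nodes whose bags meet $P$ form a subtree, whose highest node is $t_v$. Each $w\in N(P)$ occurs in a bag of this subtree. It also comes after $v$, so $t_w$ is no deeper than $t_v$, and hence $w$ lies in the bag of $t_v$. That bag contains $v$ as well, so $|N(P)|\le k$.

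Conversely, fix an elimination order of $V(F)$. We show by induction that, for every piece $P$, the graph $F[N[P]]$ has a tree decomposition of width at most $k$ whose root bag contains $N(P)$. Let $v$ be the last vertex of $P$. Take $N(P)\cup\{v\}$ as the root bag, and attach to it the roots of the decompositions for the components of $P\setminus\{v\}$. By (5), this is a tree decomposition. Attaching the decompositions for the components of $F$ to an empty bag completes the proof. ∎
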